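\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{{\sf E}}
\newcommand{\F}{{\sf F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Pac}{\mathcal{P}_{\mathrm{ac},2}(\R^d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence of the Accelerated Flow\\ for Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Taghvaei and Mehta on accelerated gradient flows for probability distributions. Hamilton's equations follow from a single first variation. For a displacement convex objective, the decay of the Lyapunov function is reduced to the second derivative test of one-variable calculus. Neither the optimal transport map nor the Wasserstein distance is differentiated. The technical assumption of the original theorem, which later authors removed by longer arguments, is not needed. A Gaussian example shows that this assumption can fail.
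\end{abstract}

\section{Introduction}

Many problems in sampling and inference ask for the minimizer of a functional of a probability distribution. For vector variables, momentum improves the convergence rate of gradient descent, and the improvement has a simple explanation in continuous time~\cite{su,wwj}. Taghvaei and Mehta~\cite{tm} carried the variational formulation of~\cite{wwj} over to distributions. Their main result~\cite[Theorem~1]{tm} has two parts: (i) the optimality conditions are a pair of Hamilton's equations; and (ii) for a displacement convex objective, a Lyapunov function decreases along solutions, which gives the accelerated rate.

The difficulty in part (ii) is that the Lyapunov function contains an optimal transport map, and this map moves with time. In~\cite{tm}, the contribution of its motion is assumed to vanish. Two ways to remove the assumption are known. Wang and Li~\cite{wl} differentiate the map, taken to be smooth, and find the sign of its contribution. Chen, Li, Tse and Wright~\cite{cltw} use the first and second time derivatives of the squared Wasserstein distance, a calculus developed by Carrillo, Choi and Tse~\cite{cct}.

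The proof given here needs neither calculation. If the Lyapunov function increased between two times, an explicit function of one real variable would have a negative second derivative at an interior minimum. Part (i) is also proved directly, without the mean-field maximum principle. Table~\ref{tab:summary} summarizes the comparison.

\begin{table}[h]
\centering
\small
\begin{tabular}{l|c|l}
 & Technical assumption & Treatment of the moving map\\ \hline
\cite{tm} & needed & its contribution is assumed to be zero\\
\cite{wl} & not needed & space and time derivatives of the map\\
\cite{cct,cltw} & not needed & two time derivatives of the distance\\
This paper & not needed & second derivative test, with the map frozen
\end{tabular}
\caption{Proofs that the Lyapunov function decreases.}
\label{tab:summary}
\end{table}

Sec.~\ref{sec:review} recalls the variational problem. Sec.~\ref{sec:main} states the theorem and discusses two special cases. Sec.~\ref{sec:comparison} compares the proof with earlier ones and credits its ingredients, and Sec.~\ref{sec:conclusion} concludes. The complete proof is Appendix~\ref{apdx:proof}.

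\medskip
\noindent{\bf Notation:} $\Pac$ is the set of probability densities on $\R^d$ with finite second moment. $\HH$ is the Hilbert space of square-integrable $\R^d$-valued random variables, with $\ip{X}{Z}=\E[X\cdot Z]$ and norm $\|\cdot\|$. Time derivatives of random variables are taken in $\HH$ and denoted by a dot. The Wasserstein gradient of $\F$ is $\nabla_\rho\F$, and $T_\rho^\nu$ is the optimal transport map from $\rho$ to $\nu$ for the quadratic cost. For $X\in\HH$, $\F(X)$ stands for $\F(\Law(X))$.

\section{Review of the variational problem of~\cite{tm}}\label{sec:review}

Fix $p\ge2$ and $C>0$, and let $\alpha_t=\log(p/t)$, $\beta_t=\log(Ct^p)$ and $\gamma_t=p\log t$. The property of these parameters that matters is
\begin{equation}\label{eq:scaling}
\dot\beta_t=\dot\gamma_t=e^{\alpha_t}.
\end{equation}
They are singular at $t=0$. Time therefore starts at an arbitrary $t_0>0$, as it does in the algorithm of~\cite{tm}; see Remark~\ref{rem:scope} for $t_0=0$.

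A control $U\in L^2_{\rm loc}([t_0,\infty);\HH)$ determines a trajectory through $\dot X_t=U_t$ and $X_{t_0}\sim\rho_0$. The initial condition is the only source of randomness. The laws $\rho_t=\Law(X_t)$ are required to lie in $\Pac$, with $\F(\rho_t)$ finite. The action is
\begin{equation}\label{eq:action}
{\sf J}(X)=\int_{t_0}^\infty\Big(\tfrac12e^{\gamma_t-\alpha_t}\|U_t\|^2-e^{\alpha_t+\beta_t+\gamma_t}\F(X_t)\Big)\ud t .
\end{equation}
In~\cite{tm} the objective has the form $\F(\rho)=\int\tilde F(\rho,x)\rho(x)\ud x$. That representation is not needed here.

As in~\cite{tm}, Hamilton's equations are meant as first order optimality conditions. A trajectory is called \emph{stationary} if
\[
\frac{\ud}{\ud\epsilon}\Big|_{\epsilon=0}{\sf J}(X+\epsilon\eta\xi)=0
\]
for every scalar $\eta\in C_c^\infty((t_0,\infty))$ and every $\xi$ in a dense set $\mathcal D\subset\HH$ of admissible directions, specified in Sec.~\ref{sec:regularity}. Only the integral over the support of $\eta$ enters this condition. Every minimizer of~\eqref{eq:action} is stationary.

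\section{Convergence of the accelerated flow}\label{sec:main}

\subsection{Background}

Let $\rho_\infty$ be a minimizer of $\F$. Along a trajectory, write
\[
G_t=\nabla_\rho\F(\rho_t)(X_t),\qquad Z_t=T_{\rho_t}^{\rho_\infty}(X_t),\qquad \Delta_t=\F(\rho_t)-\F(\rho_\infty).
\]
Two facts about $Z_t$ are used. The first is the definition of optimal transport: $Z_t$ is a nearest point to $X_t$ in the fixed set $\mathcal S=\{Z\in\HH:\Law(Z)=\rho_\infty\}$. That is,
\begin{equation}\label{eq:nearest}
Z_t\in\mathcal S,\qquad \|X_t-Z_t\|\le\|X_t-Z\|\quad\text{for all }Z\in\mathcal S.
\end{equation}
The second is the tangent line inequality for a displacement convex functional~\cite[Eq.~10.1.7]{ags}, which is also the form of convexity used in~\cite{tm}:
\begin{equation}\label{eq:convex}
\F(\nu)\ge\F(\rho_t)+\ip{G_t}{T_{\rho_t}^{\nu}(X_t)-X_t}\quad\text{for all }\nu\in\Pac.
\end{equation}
For $\nu=\rho_\infty$ it reads $\Delta_t\le\ip{G_t}{X_t-Z_t}$.

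\subsection{Regularity}\label{sec:regularity}

In~\cite[Appendix~C]{tm}, the functional is taken to be smooth and its gradient is defined by the chain rule. The two instances of that rule used here are as follows.
\begin{itemize}
\item[(A1)] \emph{Along variations, for part (i).} The curve $t\mapsto G_t$ is continuous in $\HH$. For each $\xi$ in a dense set $\mathcal D\subset\HH$ and each compact time interval, $\partial_\epsilon\F(X_t+\epsilon\xi)$ exists and is continuous in $(t,\epsilon)$ for small $|\epsilon|$. At $\epsilon=0$ it equals $\ip{G_t}{\xi}$.
\item[(A2)] \emph{Along the trajectory, for part (ii).} $\frac{\ud}{\ud t}\F(\rho_t)=\ip{G_t}{\dot X_t}$.
\end{itemize}
Both hold when $X\mapsto\F(X)$ is $C^1$ on $\HH$, which is the setting of the maximum principle~\cite{cd} invoked in~\cite{tm}. One may then take for $\mathcal D$ the random variables with finitely many values, so that the perturbed laws keep a density. The identity (A2) is used explicitly in the original proof. The conditions are stated in this weaker form in order to include the relative entropy (Sec.~\ref{sec:entropy}). As in~\cite{tm}, the theorem concerns a given trajectory and does not assert existence.

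\subsection{Main result}

\begin{theorem}\label{thm:main}
For the action~\eqref{eq:action}, the following statements hold.
\begin{itemize}
\item[(i)] Under {\rm(A1)}, a trajectory is stationary if and only if $U_t=e^{\alpha_t-\gamma_t}Y_t$, where
\begin{equation}\label{eq:hamilton}
\dot X_t=e^{\alpha_t-\gamma_t}Y_t,\qquad
\dot Y_t=-e^{\alpha_t+\beta_t+\gamma_t}\nabla_\rho\F(\rho_t)(X_t).
\end{equation}
In particular, an optimal control has this form. Stationarity leaves $Y_{t_0}\in\HH$ free, so one may take $Y_{t_0}=\nabla\phi_0(X_{t_0})$ for any convex $\phi_0$ with $\nabla\phi_0\in L^2(\rho_0)$.

\item[(ii)] Let $\F$ be displacement convex with minimizer $\rho_\infty$, and let $(X,Y)$ be a solution of~\eqref{eq:hamilton} satisfying {\rm(A2)}. Then
\[
V(t)=\tfrac12\E\big[|X_t+e^{-\gamma_t}Y_t-T_{\rho_t}^{\rho_\infty}(X_t)|^2\big]+e^{\beta_t}\big(\F(\rho_t)-\F(\rho_\infty)\big)
\]
is nonincreasing. Hence $\dot V\le0$ wherever the derivative exists, and
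\begin{equation}\label{eq:rate}
\F(\rho_t)-\F(\rho_\infty)\le V(t_0)\,e^{-\beta_t}\qquad\text{for all }t\ge t_0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) is the Euler--Lagrange equation in $\HH$. For part (ii), replace $Z_t$ in $V$ by a fixed $Z$ and call the result $V_Z$. The Euclidean computation gives $\dot V_Z(s)\le0$ when $Z=Z_s$. Up to a positive factor and a term independent of $Z$, the function $V_Z$ is the derivative of $\frac12e^{\gamma_t}\|X_t-Z\|^2$, which $Z_t$ minimizes over $\mathcal S$. Minimizing a perturbation of this primitive jointly in $t$ and $Z$ rules out any increase of $V$. The details are in Appendix~\ref{apdx:proof}.
\end{proof}

This is Theorem~1 of~\cite{tm} without its technical assumption, which is that $\dot Z_t$ exists and satisfies
\begin{equation}\label{eq:technical}
\ip{X_t+e^{-\gamma_t}Y_t-Z_t}{\dot Z_t}=0.
\end{equation}

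\begin{remark}\label{rem:scope}
The proof of (ii) works on any time interval in $(0,\infty)$. For a solution issued from $t=0$, it gives monotonicity on $(0,\infty)$, and~\eqref{eq:rate} holds for all $t>0$ with the initial energy $V(0+)$ as the constant. Densities play no role in it: $Z_t$ may be any random variables that satisfy~\eqref{eq:nearest} and $\Delta_t\le\ip{G_t}{X_t-Z_t}$.
\end{remark}

\subsection{The relative entropy}\label{sec:entropy}

Let $\F(\rho)=\int\rho\log(\rho/\rho_\infty)\ud x$, where $\rho_\infty=e^{-f}$ and $f$ is $C^1$. This functional is not $C^1$ on $\HH$, so (A1) and (A2) have to be checked. Suppose that the densities $\rho_t$ are positive and $C^1$, and that the force $G_t=(\nabla f+\nabla\log\rho_t)(X_t)$ is continuous in $\HH$.

If $f$ is convex, then $\F$ is displacement convex~\cite{mccann} and (A2) holds by Appendix~\ref{apdx:chain}. Thus the relative entropy decays as $O(t^{-p})$ along solutions of~\eqref{eq:hamilton}.

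Condition (A1) holds when the trajectory is a flow: $X_t=\Psi_t(X_{t_0})$ for diffeomorphisms $\Psi_t$, with $\Psi_t(x)$ and $\nabla\Psi_t(x)$ continuous in $(t,x)$. Take $\mathcal D=\{g(X_{t_0}):g\in C_c^\infty(\R^d;\R^d)\}$. Then $\xi=u_t(X_t)$ with $u_t=g\circ\Psi_t^{-1}$. For small $|\epsilon|$, a change of variables gives
\[
\F(X_t+\epsilon\xi)-\F(X_t)=\E\big[f(X_t+\epsilon\xi)-f(X_t)-\log\det(I+\epsilon\nabla u_t(X_t))\big].
\]
The derivative in $\epsilon$ is jointly continuous because $g$ has compact support. At $\epsilon=0$ it is $\E[(\nabla f\cdot u_t-\nabla\cdot u_t)(X_t)]$, which equals $\ip{G_t}{\xi}$ after an integration by parts.

\subsection{A Gaussian example}

The assumption~\eqref{eq:technical} is a real restriction, even in the quadratic Gaussian case of~\cite{tm}.

\begin{proposition}
Let $d=2$, and let $\F$ be the relative entropy with respect to $\mathcal N(0,I)$. Take $\rho_0=\mathcal N(0,\mathrm{diag}(1,4))$ and $\phi_0(x)=\frac12e^{\gamma_{t_0}-\alpha_{t_0}}(x_1+x_2)^2$. Then~\eqref{eq:hamilton} has a Gaussian solution on $[t_0,\infty)$ to which Theorem~\ref{thm:main} applies and for which~\eqref{eq:technical} fails.
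\end{proposition}

\begin{proof}
For a centered Gaussian law with covariance $\Sigma_t$, one has $G_t=(I-\Sigma_t^{-1})X_t$. Taking $X_t$ and $Y_t$ linear in $X_{t_0}$ turns~\eqref{eq:hamilton} into a matrix ODE, which is smooth while $\Sigma_t$ is invertible. Sec.~\ref{sec:entropy} applies to its local solution. By~\eqref{eq:rate}, $\F(\rho_t)=\frac12(\mathrm{tr}\,\Sigma_t-\log\det\Sigma_t-2)$ stays bounded. Hence $\Sigma_t$ and $\Sigma_t^{-1}$ stay bounded, and the solution is global.

Put $R_t=\Sigma_t^{1/2}$, so that $X_t=R_tZ_t$. At time $t_0$, write $Z=(z_1,z_2)\sim\mathcal N(0,I)$. Then $X=(z_1,2z_2)$ and $\dot X=(z_1+2z_2)(1,1)$. The relations $\dot\Sigma=\dot RR+R\dot R$ and $\dot X=\dot RZ+R\dot Z$ give
\[
\dot\Sigma=\begin{pmatrix}2&5\\5&8\end{pmatrix},\qquad
\dot R=\begin{pmatrix}1&5/3\\5/3&2\end{pmatrix},\qquad
\dot Z=\tfrac13(z_2,-z_1).
\]
Thus $\ip{X-Z}{\dot Z}=0$ and $\ip{\dot X}{\dot Z}=\frac13$. The left side of~\eqref{eq:technical} equals $\frac13e^{-\alpha_{t_0}}\neq0$.
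\end{proof}

\section{Comparison with earlier proofs}\label{sec:comparison}

\noindent{\bf The original proof:} Part (i) is derived in~\cite{tm} from the mean-field maximum principle and a formula for the derivative of $\int\tilde F(\rho,x)\rho(x)\ud x$. Working in $\HH$, an idea of Lions (see~\cite[Ch.~5]{cd}), makes both unnecessary. Step~1 of the proof of part (ii) is the computation of~\cite{wwj}, as adapted in~\cite{tm}, and is not new. If~\eqref{eq:technical} is assumed, the proof ends there. Step~2 replaces the assumption.

\medskip
\noindent{\bf Differentiating the map:} Wang and Li~\cite[Appendix~C.4]{wl} derive an evolution equation for the transport map. They combine it with a weighted divergence-free condition and the positivity of the Jacobian of the map. Gupta and Wojtowytsch~\cite[Theorem~6 and Lemma~7]{gw} treat a finite-dimensional analogue, in which $Z_t$ is the $C^1$ projection of $X_t$ onto a manifold of minimizers. In the present notation, both arguments rest on the relations
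\[
\ip{X_t-Z_t}{\dot Z_t}=0,\qquad \ip{\dot X_t}{\dot Z_t}\ge0 .
\]
If $\dot Z_t$ exists, these follow at once from~\eqref{eq:nearest}. The first holds because $s\mapsto\|X_t-Z_s\|^2$ is minimal at $s=t$. The second holds because adding two squared instances of~\eqref{eq:nearest} gives $\ip{X_t-X_s}{Z_t-Z_s}\ge0$. The existence of $\dot Z_t$, however, is a question in the regularity theory of optimal transport. Step~2 does not even use continuity of $Z_t$.

\medskip
\noindent{\bf Differentiating the distance:} The closest earlier argument is~\cite[Theorem~1]{cct}. It freezes an optimal coupling to bound second differences of the squared Wasserstein distance, sums these bounds over a grid, and passes to the limit using the formula for the first derivative of the distance. A phase-space version of this calculus gives the rate~\eqref{eq:rate} in~\cite[Theorem~9]{cltw}. The idea of freezing the coupling is taken from these works. Here it is used at a single time, and no derivative formula for the distance, summation or limit is required.

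Testing a nonsmooth function at an extremum against a smooth function that touches it is also classical. It appears in Schwarz's theorem on the second symmetric derivative and in Calabi's maximum principle~\cite{calabi}. The contribution of this paper is to apply that device directly to $V$, through the identity~\eqref{eq:primitive} below.

\medskip
\noindent{\bf Convexity in $\HH$:} If a displacement convex functional is finite and differentiable at every measure with finite second moment, then it is convex on $\HH$, and the Euclidean analysis applies with a fixed minimizer. This theorem of Gangbo and M\'esz\'aros is used in~\cite[Proposition~2.3]{tlg}. That route excludes the entropy, which is not convex on $\HH$~\cite[Proposition~5.49]{bertucci}.

\section{Conclusion and open directions}\label{sec:conclusion}

The theorem of~\cite{tm} follows, without its technical assumption, from the Euclidean Lyapunov computation and the nearest point property of optimal transport. Two questions are not addressed here: (i) global existence of the flow for the relative entropy with non-Gaussian data; and (ii) whether the argument has a useful counterpart in discrete time.

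\begin{thebibliography}{99}

\bibitem{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem{bertucci}
C.~Bertucci.
\newblock Analysis on spaces of measures.
\newblock arXiv:2607.19939, 2026.

\bibitem{calabi}
E.~Calabi.
\newblock An extension of E.~Hopf's maximum principle with an application to Riemannian geometry.
\newblock {\em Duke Mathematical Journal}, 25:45--56, 1958.

\bibitem{cd}
R.~Carmona and F.~Delarue.
\newblock {\em Probabilistic Theory of Mean Field Games with Applications I}.
\newblock Springer, 2018.

\bibitem{cct}
J.~A. Carrillo, Y.-P. Choi, and O.~Tse.
\newblock Convergence to equilibrium in Wasserstein distance for damped Euler equations with interaction forces.
\newblock arXiv:1712.05923, 2017.

\bibitem{cltw}
S.~Chen, Q.~Li, O.~Tse, and S.~J. Wright.
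\newblock Accelerating optimization over the space of probability measures.
\newblock arXiv:2310.04006, 2023.

\bibitem{gw}
K.~Gupta and S.~Wojtowytsch.
\newblock Nesterov acceleration in benignly non-convex landscapes.
\newblock arXiv:2410.08395, 2024.

\bibitem{mccann}
R.~J. McCann.
\newblock A convexity principle for interacting gases.
\newblock {\em Advances in Mathematics}, 128(1):153--179, 1997.

\bibitem{su}
W.~Su, S.~Boyd, and E.~Cand\`es.
\newblock A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
\newblock In {\em Advances in Neural Information Processing Systems}, pages 2510--2518, 2014.

\bibitem{tm}
A.~Taghvaei and P.~G. Mehta.
\newblock Accelerated flow for probability distributions.
\newblock arXiv:1901.03317, 2019. Conference version in {\em PMLR}, 97:6076--6085, 2019. Statements and numbering refer to the arXiv version.

\bibitem{tlg}
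J.~Tang, Q.~Li, and W.~Gangbo.
\newblock Nesterov acceleration in optimizing over probability measures.
\newblock arXiv:2607.23008, 2026.

\bibitem{wl}
Y.~Wang and W.~Li.
\newblock Accelerated information gradient flow.
\newblock arXiv:1909.02102, 2019.

\bibitem{wwj}
A.~Wibisono, A.~C. Wilson, and M.~I. Jordan.
\newblock A variational perspective on accelerated methods in optimization.
\newblock {\em Proceedings of the National Academy of Sciences}, 113(47):E7351--E7358, 2016.

\end{thebibliography}

\appendix

\section{Proof of the main result}\label{apdx:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $Y_t=e^{\gamma_t-\alpha_t}U_t$. The kinetic term of ${\sf J}(X+\epsilon\eta\xi)$ is quadratic in $\epsilon$, and (A1) permits differentiation of the potential term under the integral. Hence
\[
\frac{\ud}{\ud\epsilon}\Big|_{\epsilon=0}{\sf J}(X+\epsilon\eta\xi)
=\Big\langle\int\big(\dot\eta_tY_t-\eta_te^{\alpha_t+\beta_t+\gamma_t}G_t\big)\ud t,\ \xi\Big\rangle .
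\]
Since $\mathcal D$ is dense, this vanishes for all $\eta$ and $\xi$ if and only if $\dot Y_t=-e^{\alpha_t+\beta_t+\gamma_t}G_t$ in the sense of distributions. The right side is continuous. So $Y$ is then $C^1$, after a change on a null set of times, and~\eqref{eq:hamilton} holds at every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: a fixed target.} For $Z\in\HH$ define
\[
V_Z(t)=\tfrac12\|X_t+e^{-\gamma_t}Y_t-Z\|^2+e^{\beta_t}\Delta_t,\qquad
K(t)=\tfrac12\|e^{-\gamma_t}Y_t\|^2+e^{\beta_t}\Delta_t,
\]
so that $V(t)=V_{Z_t}(t)$. By~\eqref{eq:scaling}, \eqref{eq:hamilton} and (A2),
\[
\frac{\ud}{\ud t}(X_t+e^{-\gamma_t}Y_t)=-e^{\alpha_t+\beta_t}G_t,\qquad
\frac{\ud}{\ud t}(e^{\beta_t}\Delta_t)=e^{\alpha_t+\beta_t}\big(\Delta_t+\ip{G_t}{e^{-\gamma_t}Y_t}\big).
\]
Together with~\eqref{eq:convex}, this gives
\begin{equation}\label{eq:frozen}
\dot V_Z(t)=e^{\alpha_t+\beta_t}\big(\Delta_t-\ip{G_t}{X_t-Z}\big),\qquad\text{which is $\le0$ if }Z=Z_t .
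\end{equation}
Moreover, $V_Z-K=\frac12\|X_t-Z\|^2+\ip{X_t-Z}{e^{-\alpha_t}\dot X_t}$, and therefore
\begin{equation}\label{eq:primitive}
\frac{\ud}{\ud t}\Big(\tfrac12e^{\gamma_t}\|X_t-Z\|^2\Big)=e^{\alpha_t+\gamma_t}\big(V_Z(t)-K(t)\big).
\end{equation}

\emph{Step 2: the second derivative test.} Suppose that $V(a)<V(b)$ for some $a<b$. Choose an affine function $\ell$ with $V(a)<\ell(a)<\ell(b)<V(b)$, and set
\[
\Phi_Z(t)=\tfrac12e^{\gamma_t}\|X_t-Z\|^2+\int_a^te^{\alpha_r+\gamma_r}\big(K(r)-\ell(r)\big)\ud r .
\]
By~\eqref{eq:primitive}, $\dot\Phi_Z=e^{\alpha+\gamma}(V_Z-\ell)$.

The function $t\mapsto\Phi_{Z_t}(t)$ is continuous, because $\|X_t-Z_t\|=\mathrm{dist}(X_t,\mathcal S)$. Let $s$ minimize it on $[a,b]$, and fix $Z=Z_s$. By~\eqref{eq:nearest},
\[
\Phi_Z(t)\ge\Phi_{Z_t}(t)\ge\Phi_Z(s)\qquad\text{for all }t\in[a,b],
\]
so $s$ also minimizes $\Phi_Z$ on $[a,b]$.

Now $\dot\Phi_Z(s)$ has the sign of $V(s)-\ell(s)$. It would be negative if $s=a$ and positive if $s=b$, and neither is possible at a minimum. Thus $s$ is interior and $V_Z(s)=\ell(s)$. But then~\eqref{eq:frozen} and $\dot\ell>0$ give
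\[
\ddot\Phi_Z(s)=e^{\alpha_s+\gamma_s}\big(\dot V_Z(s)-\dot\ell\big)<0,
\]
which is impossible at an interior minimum.

Hence $V$ is nonincreasing, and $e^{\beta_t}\Delta_t\le V(t)\le V(t_0)$ gives~\eqref{eq:rate}.
\end{proof}

\section{The chain rule for the relative entropy}\label{apdx:chain}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It verifies (A2), at every time, in the setting of Sec.~\ref{sec:entropy} with $f$ convex. Compare the almost-everywhere chain rule in~\cite[Sec.~10.1.2]{ags}.

Let $\mathrm{Tan}_\rho$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(\rho)$. For a log-concave target, the field $\nabla\log(\rho/\rho_\infty)$, when it belongs to $L^2(\rho)$, is the subgradient of least norm of the relative entropy~\cite[Theorem~10.4.9]{ags}. The displacements $T_\rho^\nu-\mathrm{id}$ lie in $\mathrm{Tan}_\rho$~\cite[Sec.~8.5]{ags}, so projecting a subgradient onto $\mathrm{Tan}_\rho$ preserves~\eqref{eq:convex}. The subgradient of least norm therefore lies in $\mathrm{Tan}_\rho$, and the following proposition applies.

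\begin{proposition}
Suppose that $X_t$ is differentiable and $G_t$ is continuous in $\HH$. Suppose also that, for every $t$, \eqref{eq:convex} holds and $\nabla_\rho\F(\rho_t)\in\mathrm{Tan}_{\rho_t}$. Then {\rm(A2)} holds for every $t$.
\end{proposition}

\begin{proof}
Let $\psi\in C_c^\infty(\R^d)$, and let $M$ bound the operator norm of its Hessian. For two times $r,s$, put $\delta=\|X_s-X_r\|$ and $W=T_{\rho_r}^{\rho_s}(X_r)$. Optimality gives $\|W-X_r\|\le\delta$. Expanding both sides of $\E\psi(W)=\E\psi(X_s)$ about $X_r$ gives $|\ip{\nabla\psi(X_r)}{W-X_s}|\le M\delta^2$. So~\eqref{eq:convex} implies
\[
\F(\rho_s)-\F(\rho_r)-\ip{G_r}{X_s-X_r}\ \ge\ \ip{G_r}{W-X_s}\ \ge\ -2\delta\|G_r-\nabla\psi(X_r)\|-M\delta^2 .
\]
Apply this with $(r,s)=(t,t+h)$ and with $(r,s)=(t+h,t)$. Since $G_r$ and $\nabla\psi(X_r)$ are continuous in $r$,
\[
\limsup_{h\to0}\Big|\frac{\F(\rho_{t+h})-\F(\rho_t)}{h}-\ip{G_t}{\dot X_t}\Big|\le2\|\dot X_t\|\,\|G_t-\nabla\psi(X_t)\| .
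\]
The right side can be made arbitrarily small by the choice of $\psi$.
\end{proof}

\end{document}
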